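# The Price of a Swap: Gaussian Width Sets the Off-Manifold Floor of Resample Ablation in Deep Residual Streams with Incoherent Writes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interchange intervention replaces the vector that a component writes into the residual stream by the vector it writes on a donor prompt. We ask how close the patched state can stay to the clean activations, in Wasserstein distance, on a task with $N$ prompts. Suppose that donors are random, that each component writes a feature with finitely supported law $\nu$ up to a fixed small tolerance, and that features of nearby components are incoherent. For large $N$, and depth between a $\nu$-dependent multiple of $\log N$ and $\sqrt N$, the least achievable root-mean-square error has order $w(\nu)/\sqrt{\log N}$. Here $w$ is Gaussian width, and the constants depend only on the incoherence. The lower bound extends to every donor rule with one additional term, which measures erasure that the donor inherits from the source and cannot be dropped. For random donors and arbitrary writes, we bound the total error from below by a quantization error. That bound is attained up to factors logarithmic in depth, in the error and in $\log N$, if the writes may be perturbed by a comparable amount.

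## 1 Introduction

Activation patching is used as evidence about what a component transmits. That evidence is easiest to interpret when the patched network is in a state that a real prompt could have produced. Guo, Du and Chen [1] build their interchange Sobol indices on this operation. They name off-manifold swaps as the main limitation of their method and expect tighter donor matching to control them. Their error bound takes the departure from an ideal product model as a parameter. This leaves a prior question open: how small can the off-manifold error be, even if one is free to design the network?

A fading memory shows what is possible. Let the prompt be a uniform string $x\in\{\pm1\}^{t+1}$, extended periodically, and let $v_i$ be orthonormal vectors. Let the state after component $g$ be

$$r_g(x)=\sum_{j=0}^{t}\Big(1-\frac jt\Big)x_{g-j}v_{g-j}.\tag{1}$$

Component $g$ writes one new bit and slightly erases the previous $t$ bits. A swap inserts the donor's bit, which is harmless, together with the donor's erasure, which does not fit the source. The patched state is at mean squared distance $2/t$ from the clean state of a uniformly distributed prompt. Writes of unit size therefore admit an error of order $1/\sqrt{\log N}$.

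We show that this rate cannot be improved, and we determine its dependence on what is written. If a patched state resembles a clean state, we can move to that clean state and patch the next component. Each such step brings in fresh randomness, while the clean states hold at most $\log N$ nats. Old writes must be forgotten, and with random donors it is the off-manifold errors that have to remove them.

There are three results. (1) For random donors and incoherent features, the least error has order $w(\nu)/\sqrt{\log N}$, for large $N$ and depth in the range above (Theorem 4). (2) Under incoherence, the lower bound holds for every donor rule once erasure inherited from the source is counted (Theorem 2 and Corollary 3). (3) For random donors in any residual network, quantization of sums of independent writes gives a lower bound. It is attained up to logarithmic factors by networks with approximately the same write laws (Propositions 1 and 5).

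## 2 Related Work and Setup

### 2.1 Related work

**Validity of interventions.** Subspace patches can activate dormant pathways [2], and causal interventions can produce representations that diverge from natural ones [3]. Recent work relates the strength of patching evidence to the geometry of reachable states [4] and distinguishes whole-state patches from hybrids [5]. Permutation importance has a similar extrapolation problem [6]. We know of no earlier bound on the off-manifold error that holds for all weights and comes with a matching construction.

**Sums and bounded memory.** An exactly on-manifold random swap means that the state and the write are *sub-independent*: their sum has the law it would have under independence [7]. Proposition 1(i) is a simple quantitative form of this observation. Our information accounting resembles the streaming lower bounds of Braverman, Garg and Woodruff [8]. Our construction adapts the dyadic merging of Bentley and Saxe [9] and uses Shannon's random coding argument [10].

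**Gaussian width.** The width of a probability law is Fernique's functional, and its multiscale description belongs to the theory of majorizing measures [11]. Information-theoretic forms are due to Liu [12] and Zadik [13]. Lemma A is a version of their results and is not claimed as new. We include a proof, whose lower half follows Zadik's estimation argument.

### 2.2 Setup

A *system* consists of at most $N\ge2$ prompts, a law $P$ on them, an initial state $r_0(x)\in\mathbb R^d$, and writes $h_1(x),\dots,h_K(x)\in\mathbb R^d$. The states are

$$r_g(x)=r_{g-1}(x)+h_g(x).$$

The writes may be arbitrary functions of the prompt. This covers the attention and MLP groups of a transformer at a fixed token position. Let $\mu_g$ and $\nu_g$ be the laws of $r_g(x)$ and $h_g(x)$ under $P$.

A *donor rule* gives, for each $g$, a conditional law of the donor $x_B$ given the source $x_A\sim P$. Donors are *random* if $x_B\sim P$ independently of $x_A$. The *off-manifold error* is

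$$\eta_g=W_2\big(\operatorname{law}(r_{g-1}(x_A)+h_g(x_B)),\ \mu_g\big).$$

We write $\|X\|_2^2=\mathbb E|X|^2$ and $\operatorname{Var}X=\|X-\mathbb EX\|_2^2$. A bar denotes a root mean square over groups, so $\bar\eta^2=K^{-1}\sum_g\eta_g^2$. Logarithms are natural unless marked otherwise.

## 3 Content and the Off-Manifold Floor

### 3.1 Content varied by a swap

The *Gaussian width* of a law $\nu$ is

$$w(\nu)=\sup\mathbb E\langle X,G\rangle,$$

where the supremum is over couplings of $X\sim\nu$ with a standard Gaussian vector $G$. Split each write as $h_g=f_g+c_g$, a feature and a remainder. Any split is allowed, subject to the following condition.

**Assumption 1 (Incoherent features).** Each $f_g$ takes values in a set $T_g$ of at most $k$ vectors, where $2\le k\le N$. There are $\alpha>0$ and $m\le K$ such that, for every interval $J$ of at most $m$ groups and all $v_g,v_g'\in T_g$,

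$$\Big|\sum_{g\in J}(v_g-v_g')\Big|^2\ge\alpha^2\sum_{g\in J}|v_g-v_g'|^2 .$$

Features in orthogonal subspaces have $\alpha=1$. By the Johnson–Lindenstrauss lemma [14], a random projection of such features to dimension $O(m\log k+\log K)$ still has $\alpha=1/2$ with high probability.

For a given donor rule, define

$$w_g=\mathbb E\,w\big(\operatorname{law}(f_g(x_B)\mid x_A)\big),\qquad \tau_g^2=\mathbb E\operatorname{Var}(f_g(x_B)\mid x_A),$$

$$\kappa_g^2=\operatorname{Var}\mathbb E[c_g(x_B)\mid x_A],\qquad \rho_g^2=\mathbb E\operatorname{Var}(c_g(x_B)\mid x_A).$$

The width $w_g$ measures the content that the swap varies for a fixed source. The term $\kappa_g$ measures the part of the donor's remainder that is predictable from the source, and so can erase what the source state holds. It is zero for random donors.

### 3.2 Theoretical guarantees

Appendix B states and proves the results. Under Assumption 1, Theorem 2 gives, for every donor rule,

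$$\frac1K\sum_gw_g\ \le\ \frac{70}{\alpha}\Big[(\bar\eta+\bar\kappa)\sqrt{\log N}+\bar\rho\sqrt{\log k}\Big]+7\bar\tau\sqrt{\frac{\log N}{m}}.\tag{2}$$

If the remainders are small and the windows are long, the first term must account for the content.

Theorem 4 shows that this is sharp for every finitely supported feature law $\nu$. Take random donors, large $N$, depth between a multiple of $\log N$ and $\sqrt N$, and writes within a fixed tolerance of incoherent copies of $\nu$. Then

$$\frac{\alpha}{140}\,\frac{w(\nu)}{\sqrt{\log N}}\ \le\ \inf\bar\eta\ \le\ 440\,\frac{w(\nu)}{\sqrt{\log N}}.\tag{3}$$

Proposition 1 treats random donors without Assumption 1. Over any interval of groups, the total error is at least the $N$-point quantization error of a sum of independent writes. Proposition 5 is its converse, up to logarithmic factors and a perturbation of the writes.

## 4 Examples

**Categorical features.** If $\nu$ is uniform on $k$ orthonormal vectors, then $w(\nu)=\mathbb E\max_{i\le k}G_i\asymp\sqrt{\log k}$. In the setting of (3), with $\alpha$ fixed, reaching a small error $\varepsilon$ takes $k^{\Theta(1/\varepsilon^2)}$ prompts.

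**The fading memory.** In (1), the effective rank of Proposition 1 satisfies $n_J\ge|J|/5$. Intervals of length $\lceil40\log N\rceil$ therefore have mean error at least a constant times $1/\sqrt{\log N}$. Since $\eta_g\le\sqrt{2/t}$, Proposition 1(iii) is sharp up to a constant.

**Features at many scales.** Let $\nu$ be uniform on $\prod_{j=1}^n\{\pm2^{-j}\}^{2^j}$, so that $w(\nu)=n\sqrt{2/\pi}$. For a sum of $t$ independent features, storing as many coarse scales as $N$ points allow leaves an error of at most $2t/\sqrt{\log_2N}$. Quantizing the features thus yields a bound of only $O(1/\sqrt{\log N})$ per group, whereas (3) gives $\bar\eta$ of order $n/\sqrt{\log N}$. All scales compete for the same memory.

**Deletion.** Let $x$ be uniform on $\mathbb Z/N\mathbb Z$ with $N\ge3$, and let $r_g(x)=v_{x+g}$ for orthonormal $v_i$. Zero ablation is exactly on-manifold, since $\mu_{g-1}=\mu_g$. A swap with $x_B\ne x_A$ lands at distance $\sqrt2$ from the nearest clean state.

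## 5 Discussion and Limitations

For random donors, off-manifold error is a structural feature of deep residual streams with high-rank writes. Matching can reduce it in two ways. It can vary less content, which weakens the experiment. It can also select donors whose writes erase what the source holds. The second route requires the network to perform such erasure, a form of the memory management discussed in [15]. When the writes themselves are incoherent over long windows, Corollary 3 rules this route out.

The results describe scaling, and the constants are not optimized. Theorem 4 needs at least several hundred groups. At the 24 groups of GPT-2 small, only Proposition 1(i)–(ii) can be numerically informative.

The constructions perturb the prescribed writes and do not control Lipschitz constants, so they show sharpness and do not describe trained models. We do not determine the best logarithmic factors in Proposition 5. Finally, distance from the clean activations does not by itself show that a particular swap index is misleading, since later layers may ignore the deviation.

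## Appendix

**Organization.** Appendix A collects notation and standard facts. Sections B.1–B.3 prove the lower bounds. Sections B.4–B.5 give the constructions.

## A Notation

For a finitely supported vector $X$ and an independent standard Gaussian $Z$, put

$$I_s(X)=I(X;X+sZ),\qquad \operatorname{mmse}_s(X)=\mathbb E\operatorname{Var}(X\mid X+sZ),\qquad \gamma(X)=\int_0^\infty I_s(X)\,ds .$$

The function $I_s$ is nonincreasing in $s$ and is at most the entropy $H(X)$. We use three standard facts.

**(F1)** For any variable $U$ and any estimator $\hat X(U)$,
$$I_s(X)\le I(X;U)+\|X-\hat X\|_2^2/(2s^2).$$
This follows from the chain rule, by comparing $N(X,s^2I)$ with $N(\hat X,s^2I)$ given $U$. In particular, $I_s(X)\le\operatorname{Var}X/(2s^2)$.

**(F2)** The I-MMSE identity [16] states that $I_{1/u}=\int_0^uv\operatorname{mmse}_{1/v}\,dv$. Monotonicity and Fubini's theorem then give
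$$\operatorname{mmse}_s\le2s^2I_s,\qquad \gamma=\int_0^\infty\operatorname{mmse}_{1/u}\,du .$$

**(F3)** For a standard Gaussian $G$, $\|\mathbb E[G\mid U]\|_2^2\le2I(G;U)$. Hence a law with at most $k$ atoms has $w\le\sqrt{2\operatorname{Var}X\,\log k}$.

For a law $\nu$, let $Q_N(\nu)$ be the least value of $\|X-q(X)\|_2$, with $X\sim\nu$, over maps $q$ taking at most $N$ values. For an interval $J$ of groups, let $\nu_J$ be the convolution of the $\nu_g$, $g\in J$. Let $\mathcal Q_N$ be the maximum of $\sum_JQ_N(\nu_J)$ over families of disjoint intervals.

## B Theoretical Foundations

### B.1 Window Bound: Statement and Proof

Let $\Gamma_J$ be the covariance matrix of $\nu_J$. When it is nonzero, define the effective rank

$$n_J=\frac{(\operatorname{tr}\Gamma_J)^2}{\|\Gamma_J\|_F^2+4\sum_{g\in J}\mathbb E|h_g-\mathbb Eh_g|^4}.$$

**Proposition 1 (Random donors, arbitrary writes).** For every system with random donors and every interval $J=(a,b]$:

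(i) $W_2(\mu_b,\mu_a*\nu_J)\le\sum_{g\in J}\eta_g$.

(ii) $\sum_{g\in J}\eta_g\ge Q_N(\nu_J)$. Consequently $\sum_{g\le K}\eta_g\ge\mathcal Q_N$.

(iii) If $n_J\ge8\log N$, then $\sum_{g\in J}\eta_g\ge\frac12\sqrt{\operatorname{tr}\Gamma_J}$.

*Proof. Step 1 (the replay chain).* This step applies to any donor rule. Start with a prompt $X_0\sim P$. Given $X_{g-1}$, draw a donor $B_g$ and form the patched state. Then draw the next prompt $X_g$ from an optimal coupling of the patched state with $r_g(x)$, $x\sim P$. By induction, every $X_g$ has law $P$. The states $R_g=r_g(X_g)$ satisfy

$$R_g=R_{g-1}+h_g(B_g)+\zeta_g,\qquad\|\zeta_g\|_2=\eta_g .\tag{4}$$

*Step 2 (parts (i) and (ii)).* With random donors, $S=\sum_{g\in J}h_g(B_g)$ has law $\nu_J$ and is independent of $R_a$. By (4), $\|R_b-R_a-S\|_2\le\sum_{g\in J}\eta_g$, which proves (i). Given $R_a$, the vector $R_b-R_a$ takes at most $N$ values, which proves (ii).

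*Step 3 (part (iii)).* Generate $S$ by drawing two independent samples $\xi_g^\pm$ from each $\nu_g$ and selecting one with a fair sign $\epsilon_g$. Let $\mathcal G$ be generated by the samples. Put $D_g=(\xi_g^+-\xi_g^-)/2$, and let $M$ be the Gram matrix of these vectors.

For an $N$-valued quantizer $U$ of $S$, put $y=\mathbb E[\epsilon\mid U,\mathcal G]$ and $C=\mathbb E[yy^\top\mid\mathcal G]$. Then

$$\mathbb E\operatorname{Var}(S\mid U)\ge\mathbb E\operatorname{Var}(S\mid U,\mathcal G)=\mathbb E\operatorname{tr}M-\mathbb E\operatorname{tr}(MC).$$

We have $0\preceq C\preceq I$. Pinsker's inequality and independence of the signs give $\operatorname{tr}C\le2\log N$, so $\|C\|_F^2\le2\log N$. Also $\mathbb E\operatorname{tr}M=\frac12\operatorname{tr}\Gamma_J$, and

$$\mathbb E\|M\|_F^2\le\sum_g\mathbb E|D_g|^4+\tfrac14\|\Gamma_J\|_F^2\le\frac{(\operatorname{tr}\Gamma_J)^2}{4n_J}.$$

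By Cauchy–Schwarz,
$$Q_N(\nu_J)^2\ge\tfrac12\operatorname{tr}\Gamma_J\,\big(1-\sqrt{2\log N/n_J}\big).$$
Now apply (ii). ∎

### B.2 Width and Martingale Estimates

**Lemma A.** If $X$ has finitely supported law $\nu$, then $\gamma(X)/2\le w(\nu)\le2\gamma(X)$.

*Proof. Step 1 (upper bound).* Fix a coupling $(X,G)$ and an independent Brownian motion $W$. Let $M_n$ and $G_n$ be the conditional means of $X$ and $G$ given $(X+W(4^{-j}))_{j\le n}$. The observation with $j=n$ is sufficient. In $L^2$, the martingale $M_n$ tends to $\mathbb EX$ as $n\to-\infty$ and to $X$ as $n\to\infty$. Thus

$$\mathbb E\langle X,G\rangle=\sum_{n\in\mathbb Z}\mathbb E\langle M_{n+1}-M_n,\,G_{n+1}-G_n\rangle .$$

Orthogonality of increments, (F2) and (F3) give

$$\sum_n2^{n+1}\|M_{n+1}-M_n\|_2^2=2\int_0^\infty\sum_{2^n\ge u}\|M_{n+1}-M_n\|_2^2\,du\le2\gamma,$$

$$\sum_n2^{-n-1}\|G_{n+1}-G_n\|_2^2=\int_0^\infty\sum_{2^{-n-1}\ge s}\|G_{n+1}-G_n\|_2^2\,ds\le2\gamma .$$

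Cauchy–Schwarz yields $\mathbb E\langle X,G\rangle\le2\gamma$.

*Step 2 (lower bound).* By Kantorovich duality,
$$w(\nu)=\inf_\phi\Big\{\mathbb E\phi(X)+\mathbb E\max_x\big(\langle x,G\rangle-\phi(x)\big)\Big\},$$
where $x$ ranges over the support. Fix $\phi$, take $G$ independent of $X$, and set

$$\Phi(u)=\max_x\Big\{\langle x-X,G\rangle-\frac u2|x-X|^2-\phi(x)+\phi(X)\Big\}.$$

The dual objective equals $\mathbb E\Phi(0)$. The function $\Phi$ is piecewise linear and vanishes for large $u$. Its slope is $-\frac12|\hat x_u-X|^2$, where the maximizer $\hat x_u$ depends only on $uX+G$. Hence
$$\mathbb E\Phi(0)\ge\tfrac12\int_0^\infty\operatorname{mmse}_{1/u}\,du=\gamma/2 .\qquad∎$$

The next lemma is a form of Hardy's inequality. It allows one error budget to be charged at all time scales together.

**Lemma B.** Let $(y_g)_{g\in\mathbb Z}$ be square-integrable vectors adapted to a filtration $(\mathcal F_g)$, finitely many of them nonzero. Put
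$$V_{\ell,t}(y)=\mathbb E\operatorname{Var}\Big(\sum_{\ell-t<g\le\ell}y_g\ \Big|\ \mathcal F_{\ell-t}\Big).$$
Then

$$\sum_\ell\ \sum_{t=1,2,4,\dots}t^{-2}V_{\ell,t}(y)\le7\sum_g\operatorname{Var}y_g .$$

*Proof.* For $i\ge1$, put
$$a_{j,i}=\big\|\mathbb E[y_{j+i-1}\mid\mathcal F_j]-\mathbb E[y_{j+i-1}\mid\mathcal F_{j-1}]\big\|_2 .$$
Then $\sum_{j,i}a_{j,i}^2\le\sum_g\operatorname{Var}y_g$. Decomposing the window sum into martingale differences gives
$$V_{\ell,t}\le\sum_{\ell-t<j\le\ell}\Big(\sum_{i\le t}a_{j,i}\Big)^2 .$$
Each $j$ belongs to $t$ windows, so Cauchy–Schwarz yields

$$t^{-2}\sum_\ell V_{\ell,t}\le\frac1t\sum_j\Big(\sum_{i\le t}a_{j,i}\Big)^2\le\frac2{\sqrt t}\sum_j\sum_{i\le t}\sqrt i\,a_{j,i}^2 .$$

Sum over dyadic $t\ge i$, and use $2/(1-2^{-1/2})<7$. ∎

### B.3 Lower Bound for Every Donor Rule: Statement and Proof

**Theorem 2.** Under Assumption 1, inequality (2) holds for every system and every donor rule.

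*Proof.* If $m<\log N/\log k$, then (F3) gives $w_g\le\tau_g\sqrt{2\log N/m}$, and (2) follows. Otherwise let $t_0$ be the largest power of two not exceeding $\log N/\log k$. Below, $t$ ranges over the powers of two in $[t_0,m]$, and $\sigma>0$ is arbitrary.

*Step 1 (decomposing the chain).* Let $\mathcal F_g$ be the history of the replay chain (4), and put $F_g=f_g(B_g)$. Then

$$R_g=R_{g-1}+F_g+e_g,\qquad e_g=y_g+y_g',$$

where

$$y_g=\zeta_g+\mathbb E[c_g(B_g)\mid X_{g-1}],\qquad y_g'=c_g(B_g)-\mathbb E[c_g(B_g)\mid X_{g-1}].$$

We have $\operatorname{Var}y_g\le(\eta_g+\kappa_g)^2$. The $y_g'$ are martingale differences with $\|y_g'\|_2=\rho_g$.

Extend the chain outside $[1,K]$ with zero increments and a constant filtration. Write $V_{\ell,t}=V_{\ell,t}(e)$, which is at most $2V_{\ell,t}(y)+2V_{\ell,t}(y')$. Lemma B controls the first term. For the second, $\sum_\ell V_{\ell,t}(y')=tK\bar\rho^2$. Therefore

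$$\frac1K\sum_\ell\sum_t\frac{V_{\ell,t}}{t^2}\le14(\bar\eta+\bar\kappa)^2+\frac{4\bar\rho^2}{t_0}.\tag{5}$$

*Step 2 (decoding a window).* Given $\mathcal F_{\ell-t}$ and $R_\ell$, form

$$\hat S=R_\ell-R_{\ell-t}-\mathbb E\Big[\sum_{\ell-t<g\le\ell}e_g\ \Big|\ \mathcal F_{\ell-t}\Big].$$

This estimates the sum of the $F_g$ in the window with mean squared error $V_{\ell,t}$. Choose $\hat F_g\in T_g$ whose sum is nearest to $\hat S$. That sum is within $2|\hat S-\sum F_g|$ of $\sum F_g$, so Assumption 1 gives

$$\sum_{\ell-t<g\le\ell}\|\hat F_g-F_g\|_2^2\le4V_{\ell,t}/\alpha^2 .\tag{6}$$

*Step 3 (information held about the older half).* Let
$$\mathcal A=\{g:\ell-t<g\le\ell-\lfloor t/2\rfloor\},\qquad Y_g=F_g+sZ_g,$$
with independent standard Gaussians $Z_g$. Define $i_g(s)=I(F_g;Y_g\mid X_{g-1})$, which is zero outside $[1,K]$.

Expand the differential entropy of $Y_{\mathcal A}$ by the chain rule, and condition the term for $Y_g$ further on $\mathcal F_{g-1}$. This gives the first inequality below. The second follows from (F1) and (6):

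$$\sum_{g\in\mathcal A}i_g(s)\le I(F_{\mathcal A};Y_{\mathcal A}\mid\mathcal F_{\ell-t})\le I(F_{\mathcal A};R_\ell\mid\mathcal F_{\ell-t})+\frac{2V_{\ell,t}}{\alpha^2s^2}.\tag{7}$$

Since $F_{\mathcal A}$ is $\mathcal F_{\ell-\lfloor t/2\rfloor}$-measurable,

$$I(F_{\mathcal A};R_\ell\mid\mathcal F_{\ell-t})\le H(R_\ell\mid\mathcal F_{\ell-t})-H(R_\ell\mid\mathcal F_{\ell-\lfloor t/2\rfloor}).$$

These differences telescope over $t$, and their sum is at most $H(R_\ell)\le\log N$.

*Step 4 (summing over scales and endpoints).* Take $s=t\sigma$ in (7). Sum over $t$ and over $1\le\ell\le K+m-1$. There are at most $2K$ endpoints. For each $t$, every $g\in[1,K]$ lies in $\mathcal A$ for at least $t/2$ of them. Multiplying by $2\sigma/K$ and using (5),

$$\frac1K\sum_g\sum_tt\sigma\,i_g(t\sigma)\le4\sigma\log N+\frac{56(\bar\eta+\bar\kappa)^2+16\bar\rho^2/t_0}{\alpha^2\sigma}.$$

Since $i_g$ is nonincreasing, the inner sum is at least $\int_{t_0\sigma}^{m\sigma}i_g$. The remaining ranges satisfy

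$$\int_0^{t_0\sigma}i_g\le t_0\sigma\log k\le\sigma\log N,\qquad\int_{m\sigma}^\infty i_g\le\frac{\tau_g^2}{2m\sigma}.$$

Lemma A, applied given the source, gives $w_g\le2\int_0^\infty i_g$. Hence

$$\frac1K\sum_gw_g\le10\sigma\log N+\frac{2\Theta}\sigma,\qquad\Theta=\frac{56(\bar\eta+\bar\kappa)^2}{\alpha^2}+\frac{16\bar\rho^2}{\alpha^2t_0}+\frac{\bar\tau^2}{2m}.$$

The infimum over $\sigma$ is $4\sqrt{5\Theta\log N}$. Since $\log N/t_0\le2\log k$, this implies (2). ∎

The next consequence also covers deterministic donors, for which $w_g=0$. Put

$$\Delta_1=\frac1K\sum_g\mathbb E|h_g(x_B)-h_g(x_A)|,\qquad\Delta_2^2=\frac1K\sum_g\|h_g(x_B)-h_g(x_A)\|_2^2 .$$

**Corollary 3 (Error relative to the size of the swap).** Suppose Assumption 1 holds with $f_g=h_g$. Every donor rule with $\Delta_1>0$ and $m\ge620(\Delta_2/\Delta_1)^2\log N$ satisfies

$$\bar\eta\ge\frac{\alpha\Delta_1}{250\sqrt{\log N}} .$$

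*Proof.* Modify the rule to return the source itself with probability $1/2$. The new root-mean-square error is at most $\bar\eta/\sqrt2$, and the new $\bar\tau$ is at most $\Delta_2/\sqrt2$.

Width is concave in the law, because couplings can be mixed. The uniform law on $\{a,b\}$ has width $|a-b|/\sqrt{2\pi}$. The new mean width is therefore at least $\Delta_1/\sqrt{2\pi}$. Since the remainders vanish, (2) gives

$$\Delta_1\le\sqrt{\pi\log N}\,\big(70\bar\eta/\alpha+7\Delta_2/\sqrt m\big).$$

The condition on $m$ makes the last term at most $\Delta_1/2$. ∎

**Distance to the support.** In [1], off-manifold means outside the support of the clean activations. For random donors, our lower bounds have a version for that notion. Replace $\eta_g$ by the root-mean-square distance from the patched state to the nearest clean state, maximized over sources. Let the replay chain move to that nearest state. Proposition 1(ii)–(iii) and Theorem 2 then hold unchanged, because the donor's law does not depend on the source.

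### B.4 Construction by Gradual Forgetting

A *dyadic block* of level $n\ge0$ is an interval $(i2^n,(i+1)2^n]$ of integers contained in $[1,K]$.

**Lemma C.** Let $\xi_1,\dots,\xi_K$ be independent, centered and finitely supported. For each dyadic block $J$ of level $n$, let $q_J$ be a centered function of $(\xi_g)_{g\in J}$ with at most $e^{\beta_n}$ values. Put $\delta_J=\|\sum_{g\in J}\xi_g-q_J\|_2$.

There are random vectors $e_g$ and a system with at most $K\exp(13\sum_n\beta_n)$ prompts such that $h_g$ has the law of $\xi_g+e_g$. With random donors,

$$\eta_g\le2\|e_g\|_2,\qquad\sum_g\|e_g\|_2\le2\sum_J\delta_J,\qquad\sum_g\|e_g\|_2^2\le6\sum_J\frac{\delta_J^2}{|J|}.$$

If $q_{\{g\}}=\xi_g$ for every $g$, there are also functions $f_g$ of the prompt, independent of $r_{g-1}$, such that $(f_g,h_g)$ has the law of $(\xi_g,\xi_g+e_g)$.

*Proof. Step 1 (corrections).* For a singleton, let $D_{\{g\}}=q_{\{g\}}-\xi_g$, and apply this correction at time $g$. For a block $J$ with children $J',J''$, let $D_J=q_J-q_{J'}-q_{J''}$. Apply it in $|J|$ equal installments at the times in $(\max J+|J|,\ \max J+2|J|]$.

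Let $\theta_J(\ell)$ be the fraction applied by time $\ell$, and define

$$R_\ell=\sum_{g\le\ell}\xi_g+\sum_J\theta_J(\ell)D_J=\sum_J\big(\theta_J(\ell)-\theta_{\operatorname{parent}(J)}(\ell)\big)q_J .$$

A missing parent has $\theta=0$. Put $e_\ell=R_\ell-R_{\ell-1}-\xi_\ell$. Note that $R_\ell$ depends only on $\xi_1,\dots,\xi_\ell$.

*Step 2 (number of states).* If $J$ has a parent, the coefficient of $q_J$ vanishes unless $\max J\le\ell<\max J+5|J|$. Each level has at most one block without a parent. So at most six blocks per level contribute, and $R_\ell$ takes at most $\exp(6\sum_n\beta_n)$ values.

*Step 3 (size of the corrections).* For a block with children,
$$\|D_J\|_2\le\delta_J+\delta_{J'}+\delta_{J''},\qquad \|D_J\|_2^2\le2\delta_J^2+2\delta_{J'}^2+2\delta_{J''}^2 .$$
The second bound uses that the children's errors are independent and centered. The first gives $\sum_g\|e_g\|_2\le2\sum_J\delta_J$.

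At time $\ell$, each level has at most one block whose correction is being applied. At level zero it is $\{\ell\}$. At level $n\ge1$ it lies in $(\ell-3\cdot2^n,\ \ell-2^n)$. The active blocks at even levels are therefore disjoint, and so are those at odd levels. Within each class the corrections are independent and centered. Thus

$$\sum_\ell\|e_\ell\|_2^2\le2\sum_J\frac{\|D_J\|_2^2}{|J|}\le6\sum_J\frac{\delta_J^2}{|J|}.$$

*Step 4 (prompts).* Form a layered graph whose vertices in layer $g$ are the values of $R_g$. Its edges are the values of $(R_{g-1},q_{\{g\}},R_g)$, weighted by their probabilities. The weights form a unit flow on at most $K\exp(13\sum_n\beta_n)$ edges.

Repeatedly choose a path of positive edges through all layers and subtract its least weight. Each subtraction removes an edge, so the flow decomposes into at most that many weighted paths. Take these paths as prompts and their weights as $P$. Let $r_g$ be the vertex visited in layer $g$, and let $f_g$ be the middle label of the edge entering it. Then $(r_{g-1},f_g,r_g)$ has the law of $(R_{g-1},q_{\{g\}},R_g)$. This proves the statements about laws.

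*Step 5 (off-manifold error).* The patched state has law $\mu_{g-1}*\operatorname{law}(\xi_g+e_g)$. This is within $\|e_g\|_2$, in $W_2$, of $\mu_{g-1}*\operatorname{law}(\xi_g)$. The latter is the law of $R_{g-1}+\xi_g$, which is within $\|e_g\|_2$ of $\mu_g$. ∎

**Realization by a network.** Append to $r_0$ one coordinate holding an arbitrarily small, distinct tag for each prompt. This changes the errors arbitrarily little and makes each $h_g$ a function of $r_{g-1}$ on a finite set. A ReLU MLP with one hidden layer interpolates any such function.

### B.5 Sharpness: Statements and Proofs

Let $\nu$ be a centered law on $\mathbb R^{d_0}$ with $k\ge2$ atoms, variance $\tau^2$ and width $w$. Let $A_1,\dots,A_K$ be linear isometries into $\mathbb R^d$. Suppose that the sets $T_g=A_g\operatorname{supp}\nu$ satisfy Assumption 1.

Call a system *admissible* if it has at most $N$ prompts and there are functions $z_g$ of the prompt, each with law $\nu$, such that

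$$\Big(\frac1K\sum_g\|h_g-A_gz_g\|_2^2\Big)^{1/2}\le\frac{\alpha w}{280\sqrt{\log k}} .$$

This tolerance does not shrink with $N$.

**Theorem 4 (Width law).** There is $N_0(\nu,\alpha)$ such that the following holds whenever $N\ge N_0$ and

$$800\,(\tau/w)^2\log N\le m\le K\le\sqrt N .$$

(i) With random donors, the infimum of $\bar\eta$ over admissible systems satisfies (3).

(ii) Some admissible system has a donor rule with $\eta_g=0$ and $w_g=w$ for all $g$, and with $\bar\kappa\le220\,w/\sqrt{\log N}$. The term $\bar\kappa$ in (2) is therefore necessary and has the correct order.

The proof uses one coding estimate. Below, $I_s$, $\operatorname{mmse}_s$ and $\gamma$ refer to $\nu$. The first two are positive because $k\ge2$.

**Lemma D.** Fix $s>0$, and let $t$ be sufficiently large in terms of $\nu$ and $s$. For independent $z_g\sim\nu$ and any linear isometries $A_g$, the sum $S=\sum_{g\le t}A_gz_g$ has a centered quantizer with at most $e^{2tI_s}$ values and mean squared error at most $2t\operatorname{mmse}_s$.

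*Proof.* Let $Y_g=z_g+sZ_g$ and $\hat S(Y)=\sum_gA_g\mathbb E[z_g\mid Y_g]$. Then $\|S-\hat S\|_2^2=t\operatorname{mmse}_s$. The information density $\imath=\log(p(Y\mid z)/p(Y))$ is a sum of $t$ i.i.d. terms with mean $I_s$.

Form a random codebook from $0$ and $n=\lfloor e^{2tI_s}\rfloor-1$ independent copies of $\hat S(Y)$. Let $E$ be the squared distance from $S$ to the codebook. For $u>0$, put

$$a(z)=\Pr\big(|S-\hat S(Y)|^2\le u,\ \imath\le\tfrac32tI_s\ \big|\ z\big),\qquad b=e^{-3tI_s/2}.$$

Given $z$, each random codeword is within squared distance $u$ of $S$ with probability at least $a(z)b$. Convexity in $a$ gives $(1-ab)^n\le1-a+e^{-bn}$. Hence

$$\Pr(E>u)\le\Pr(|S-\hat S|^2>u)+p_t,\qquad p_t=\Pr(\imath>\tfrac32tI_s)+e^{-bn}.$$

By the law of large numbers, $p_t\to0$, at a rate that does not depend on the $A_g$.

The zero codeword also gives $\Pr(E>u)\le\mathbb E|S|^4/u^2\le3t^2\,\mathbb E|z_1|^4/u^2$. Integrate the first bound below $u=t/\sqrt{p_t}$ and the second above it. This gives $\mathbb E\,E\le t\operatorname{mmse}_s+o(t)$.

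Fix a codebook no worse than the average, map $S$ to its nearest codeword, and subtract the mean. Centering does not increase the error. ∎

*Proof of Theorem 4. Step 1 (lower bound).* Apply (2) with $f_g=A_gz_g$. For random donors, $w_g=w$, $\tau_g=\tau$ and $\kappa_g=0$. Admissibility bounds the $\bar\rho$ term by $w/4$. The condition on $m$ bounds the last term by $w/4$. Therefore $\bar\eta\ge\alpha w/(140\sqrt{\log N})$.

*Step 2 (choice of quantizers).* Choose an integer $M\ge1$ with $2^{-M}\max(\log k,\tau^2)\le w$. Let $T$ be the largest power of two with $117Tw\le\frac12\log N$. Then $T>\log N/(468w)$.

Apply Lemma C to $\xi_g=A_gz_g$, with independent $z_g\sim\nu$. At level $n$, put $s_n=2^n/T$ and choose the quantizers as follows.

- If $s_n<2^{-M}$, store the block sum exactly. Then $\beta_n=2^n\log k$ and $\delta_J=0$.
- If $2^{-M}\le s_n\le2^M$, use Lemma D at noise level $s_n$. Then $\beta_n=2^{n+1}I_{s_n}$, and $\delta_J^2\le2^{n+2}s_n^2I_{s_n}$ by (F2).
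- If $s_n>2^M$, take $q_J=0$. Then $\beta_n=0$ and $\delta_J^2=2^n\tau^2$.

The middle range uses only $2M+1$ fixed noise levels, and its blocks have length at least $T2^{-M}$. So Lemma D applies for large $N$. For large $N$, level zero also lies in the exact range.

*Step 3 (upper bound).* Monotonicity of $I_s$ and Lemma A give
$$\sum_{j\in\mathbb Z}2^jI_{2^j}\le2\gamma\le4w .$$
There are at most $K2^{-n}$ blocks at level $n$. Hence

$$\sum_n\beta_n\le Tw+8Tw=9Tw,\qquad\frac1K\sum_J\frac{\delta_J^2}{|J|}\le\frac{16w}T+\frac wT=\frac{17w}T .$$

Lemma C produces a system with at most $Ke^{117Tw}\le N$ prompts, and

$$\Big(\frac1K\sum_g\|h_g-f_g\|_2^2\Big)^{1/2}\le\sqrt{\frac{102w}T}\le\frac{220\,w}{\sqrt{\log N}} .\tag{8}$$

For large $N$ this system is admissible. Its error $\bar\eta$ is at most twice the right side of (8), which proves (i).

*Step 4 (exact validity with matching).* In the same system, before any tags are added, draw $x_B$ from $P$ conditioned on $r_{g-1}(x_B)=r_{g-1}(x_A)$. The patched state is $r_g(x_B)$ with $x_B\sim P$, so $\eta_g=0$. Since $f_g$ is independent of $r_{g-1}$, we have $w_g=w$. Finally, $\kappa_g\le\|h_g-f_g\|_2$, and (8) proves (ii). ∎

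**Proposition 5 (Converse for arbitrary write laws).** Let $\nu_1,\dots,\nu_K$ be any finitely supported laws, and put $\Lambda=1+\log_2K$. There is a system with at most $KN^{13\Lambda}$ prompts such that, with random donors,

$$\sum_g\eta_g\le4\Lambda\,\mathcal Q_N,\qquad\sum_gW_2\big(\operatorname{law}(h_g),\nu_g\big)\le2\Lambda\,\mathcal Q_N .$$

Here $\mathcal Q_N$ is computed from the prescribed laws $\nu_g$.

*Proof.* Center the laws. Apply Lemma C with an optimal centered $N$-point quantizer on every dyadic block. There are at most $\Lambda$ levels, and the blocks within a level are disjoint. So $\sum_n\beta_n\le\Lambda\log N$ and $\sum_J\delta_J\le\Lambda\mathcal Q_N$. Adding the means back translates the clean and patched states equally and leaves the errors unchanged. ∎
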